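# Log-periodic step-sizes beat the scale-invariant one in improving hit-and-run on spherical programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ghate and Zabinsky equipped improving hit-and-run (IHR) with step-size densities proportional to $1/|\lambda|^a$ and singled out the scale-invariant value $a=1$. We ask whether this is the best of all fixed step-size distributions on spherical programs. The criterion is the leading term, as $\delta\to0$, of the expected number of iterations needed to come within distance $\delta$ of the optimum. The answer is no in every dimension $n$: a suitable log-periodic modulation of the density saves a positive fraction of the iterations. We also show that the largest fraction that any fixed distribution can save is $e^{-(\gamma+o(1))n}$ as $n\to\infty$, with an explicit constant $\gamma\approx1.705$.

**Keywords:** global optimization; improving hit-and-run; blind search; scale invariance

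## 1. Introduction

The standard benchmark for the complexity of IHR [12] is the spherical program
$$(P)\qquad \min_{x\in S} f(x)=h(\|x\|),$$
where $S$ is the unit ball of $\mathbb R^n$ and $h$ is strictly increasing. IHR samples a candidate on a random line through the current point and moves there if the candidate is better. Wang, Ghate and Zabinsky [11] replaced its uniform step-size by one with density proportional to $1/|\lambda|^a$. The value $a=1$ comes from the Small World problem [7], where Ghate and Smith [5] found it to be both the best and the only scale-invariant member of the family.

Scale-invariant steps have been analysed in several related models. Nekrutkin and Tikhomirov [8] obtained bounds of order $\ln^2(1/\delta)$ for monotone Markov search; see also [3]. Dietzfelbinger, Rowe, Wegener and Woelfel [2] proved that no fixed distribution has a better order in one-dimensional blind search. Dietzfelbinger and Woelfel [4] proved a corresponding bound for greedy routing on grids, and Jägersküpper [6] gave lower bounds for hit-and-run with adaptive step-sizes. These results establish optimality at most up to constant factors.

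Since $(P)$ looks the same at every scale, one might expect $a=1$ to have the best leading constant as well. To our knowledge this has not been examined. Write
$$L=\ln(1/\delta),\qquad v=v_n=\sum_{k\ge0}(n+2k)^{-2}.$$
A short calculation shows that $a=1$, with a suitable cutoff at small steps, needs $(1+o(1))L^2/v$ iterations on average (Theorem 3.1). Our main results compare other fixed distributions with this benchmark, always letting $\delta\to0$ first.

1. For every $n\ge1$, some density proportional to $(1+\eta\cos(\omega\ln|\lambda|))/|\lambda|$ has a strictly smaller leading constant (Theorem 3.3).
2. As $n\to\infty$, the best leading constant over all fixed distributions is $(1-e^{-(\gamma+o(1))n})/v$, where $\gamma\approx1.705$ (Theorem 3.4). The distributions may be singular and may depend on $\delta$.

Our lower bound starts, as in [2], from a potential that integrates the reciprocal of a local speed. To detect an exponentially small saving, we correct this potential exactly to second order.

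Section 2 describes the algorithm and its drift. Section 3 contains the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2. IHR with a fixed step-size distribution

Let $g$ be a finite measure on $[-2,2]$. It may depend on $n$ and $\delta$, but it does not change during the run.

**Step 0.** Take $X_0\in S$ and $j=0$.

**Step 1.** If $\|X_j\|\le\delta$, stop and put $N_\delta=j$. Otherwise draw $\xi_j$ uniformly from the unit sphere.

**Step 2.** Draw $\lambda_j$ from the normalized restriction of $g$ to $\{\lambda:X_j+\lambda\xi_j\in S\}$. If this restriction vanishes, take $\lambda_j=0$.

**Step 3.** Put $X_{j+1}=X_j+\lambda_j\xi_j$ if this lowers $f$, and $X_{j+1}=X_j$ otherwise. Increase $j$ and return to Step 1.

We write $\langle w\rangle$ for the mean of a periodic function. For positive, continuous, periodic $w$ with $\langle w\rangle=1$, let $g_w$ have density $w(\ln|\lambda|)/|\lambda|$ for $|\lambda|>\epsilon$ and density $1$ for $|\lambda|\le\epsilon$. The choice $w\equiv1$ is the case $a=1$ of [11]. Throughout, the cutoff satisfies $\epsilon/\delta\to0$ and $\ln(1/\epsilon)\sim L$; for example, $\epsilon=\delta/L$.

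We follow the log-radius $t_j=\ln\|X_j\|$. For a unit vector $e_1$ and a uniform direction $\xi$, define
$$K(\sigma,u)=\frac1v\,\mathbb P\big(\|e_1+e^u\xi\|<e^{-\sigma}\big),\qquad \sigma>0,\ u\in\mathbb R.$$
Polar coordinates around $e_1$ give
$$\hat K(\sigma,\omega):=\int K(\sigma,u)e^{i\omega u}du=\frac1{v\,|\mathbb S^{n-1}|}\int_{\|x\|<e^{-\sigma}}\|x-e_1\|^{i\omega-n}dx. \tag{1}$$
By the Poisson kernel formula, $\|x-e_1\|^{-n}$ has mean $1/(1-r^2)$ on the sphere $\|x\|=r<1$. Hence
$$\hat K(\sigma,0)=\frac1v\sum_{k\ge0}\frac{e^{-(n+2k)\sigma}}{n+2k}. \tag{2}$$
This is a mixture of exponential densities with rates at least $n$. In particular, $\iint K=1$.

For a measure $\mu$ of log step-sizes, put
$$T_\mu\chi(t)=\int_0^\infty\!\!\int K(\sigma,u-t)\,\chi(t-\sigma)\,\mu(du)\,d\sigma .$$
Suppose that $\varphi'=\chi$ and the candidate is $X_j+e^u\xi$ with $u\sim\mu$. Then $vT_\mu\chi(t_j)$ is the expected decrease of $\varphi(t_j)$.

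We use the usual additive drift bounds. Let $\varphi$ be bounded and nondecreasing on $[-\infty,0]$, and let $\alpha>0$. If the expected decrease is at least $\alpha$ in every iteration, then $\mathbb EN_\delta\le(\varphi(0)-\inf\varphi)/\alpha$. If it is at most $\alpha$, then $\mathbb EN_\delta\ge(\varphi(t_0)-\varphi(-L))/\alpha$.

**Lemma 2.1** *Let $\mu(du)=w(u)\,du$. If $\chi$ is positive, continuous and periodic, and $T_\mu\chi\ge\alpha>0$, then IHR with $g_w$ satisfies*
$$\limsup_{\delta\to0}\ \sup_{X_0}\frac{v\,\mathbb EN_\delta}{L^2}\le\frac{\langle\chi\rangle}{\alpha}.$$

*Proof* Let $\varphi(t)$ be the integral of $\chi$ over $[-L-\sqrt L,0]\cap(-\infty,t]$, so that $\varphi(0)\sim\langle\chi\rangle L$. Every improving candidate is feasible, and the normalizing constant in Step 2 is at most $(2+o(1))L$. Counting both signs of $\lambda$, the expected decrease from $t>-L$ is at least
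$$\frac{v}{(1+o(1))L}\int_0^{\sqrt L}\!\!\int_{u>\ln\epsilon}K(\sigma,u-t)\,w(u)\,\chi(t-\sigma)\,du\,d\sigma .$$
The omitted region has $\sigma>\sqrt L$ or $u-t\le\ln(\epsilon/\delta)$. Since $K$ is integrable, the double integral is at least $\alpha-o(1)$, uniformly in $t$. ∎

## 3. Optimal step-size distributions

### 3.1 The scale-invariant distribution

**Theorem 3.1** *Fix $n\ge1$. For $a=1$, we have $\sup_{X_0}\mathbb EN_\delta\sim L^2/v$ as $\delta\to0$.*

*Proof* The upper bound is Lemma 2.1 with $\chi\equiv1$. For the lower bound, start on the boundary of $S$ and let $\varphi(t)$ be the length of $[-L,-\sqrt L]\cap(-\infty,t]$.

When $\|X_j\|\le1/3$, the normalizing constant is $(2+o(1))L$, so the expected decrease is at most $(v+o(1))/L$. When $\|X_j\|>1/3$, a decrease requires a candidate of norm below $e^{-\sqrt L}$. For small $\delta$, such candidates occupy a segment of length at most $2e^{-\sqrt L}$ on which the normalized density is at most $4$. The expected decrease is then $o(1/L)$. ∎

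### 3.2 Log-periodic distributions

Put $m=n/2$, $y=\omega/2$ and $z=iy$. Let $T$ denote $T_\mu$ for Lebesgue measure. By (2), $T$ multiplies $e^{i\omega t}$ by
$$A(\omega)=\sum_{k\ge0}\frac{v^{-1}(n+2k)^{-2}}{1+i\omega/(n+2k)}=\frac{\psi(m+z)-\psi(m)}{4vz}, \tag{3}$$
where $\psi$ is the digamma function. All terms of the sum lie in one quadrant. Thus
$$A(0)=1,\qquad |A'(\omega)|\le1/n,\qquad |A(\omega)|^{-1}\le\sqrt2\,(1+|\omega|/n). \tag{4}$$

Let $U=T^{-1}$ be the Fourier multiplier $1/A$. For periodic $\mu$, put $V=T_\mu-T$ and $d=V1$. Direct expansion gives
$$T_\mu(1-Ud+UVUd)=1+VUVUd. \tag{5}$$
Define
$$B_0(\omega)=\int_0^\infty\hat K(\sigma,\omega)\,d\sigma,\qquad B_1(\omega)=\int_0^\infty\hat K(\sigma,\omega)e^{i\omega\sigma}d\sigma,\qquad R(\omega)=\operatorname{Re}\frac{B_1\overline{B_0}}{\overline A}.$$
If $\mu-du$ has Fourier coefficients $\mu_\omega$, then $d$ has coefficients $d_\omega=\mu_\omega B_0(\omega)$, and
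$$\langle UVUd\rangle=\sum_\omega|\mu_\omega|^2R(\omega). \tag{6}$$

Now take $w(u)=1+\eta\cos\omega u$ with $0<\eta<1$ and $\omega>0$. Set
$$\vartheta=\sqrt2\,\eta\,(1+2\omega/n)\int_0^\infty|\hat K(\sigma,\omega)|\,d\sigma .$$
The function $\chi=1-Ud+UVUd$ is a trigonometric polynomial. Summing the absolute values of Fourier coefficients gives $|\chi-1|\le\vartheta+\vartheta^2$ and $|VUVUd|\le\vartheta^3$. If $\vartheta\le1/2$, then (5), (6) and Lemma 2.1 yield
$$\limsup_{\delta\to0}\ \sup_{X_0}\frac{v\,\mathbb EN_\delta}{L^2}\le\frac{1+\frac12\eta^2R(\omega)}{1-\vartheta^3}. \tag{7}$$

We therefore look for frequencies with $R(\omega)<0$. Let
$$Q(\omega)=\frac{\Gamma(m)\Gamma(\frac12+z)}{\sqrt\pi\,\Gamma(m+z)},\qquad D(\omega)=\frac{4^zQ(\omega)}{4v(1+z)(m+z)} .$$

**Lemma 3.2**

1. *Uniformly in $n\ge1$ and $\omega$, we have $B_1=D\,\frac{m+z}{m-z}\big(1+O(|m+z|^{-1})\big)$.*
2. *For fixed $n$, as $y\to\infty$, we have $B_0=D(1+O(1/y))+b\,y^{-n}(1+o(1))$, where $b=\Gamma(m)^2/(4v)$.*
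3. *As $n\to\infty$, we have $B_0/D\to1$ uniformly in $\omega$.*

*Proof* See Appendix 1.

**Theorem 3.3** *For every $n\ge1$ there is an $\omega>0$ such that, for all sufficiently small $\eta>0$, IHR with $g_w$ and $w(u)=1+\eta\cos\omega u$ satisfies*
$$\limsup_{\delta\to0}\ \sup_{X_0}\frac{\mathbb EN_\delta}{L^2}<\frac1v .$$

*Proof* For fixed $n$ and $\omega$ we have $\vartheta=O(\eta)$. By (7), it suffices to find $\omega$ with $R(\omega)<0$.

Put $\ell=\ln y-\psi(m)$. Then $\psi(m-z)-\psi(m)=\ell-i\pi/2+O(1/y)$, so (3) and Lemma 3.2 give
$$\frac{B_1\overline{B_0}}{4vy\,\overline A}=|D|^2\,\frac{i(1+O(1/y))}{\ell-i\pi/2}+b\,y^{-n}\,\frac{iD\,(1+o(1))}{\ell-i\pi/2}.$$
The first term has real part $|D|^2(-\pi/2+O(\ell/y))/(\ell^2+\pi^2/4)$, which is negative for large $y$.

By Stirling's formula, the continuous argument of $D$ is $y\ln4+O(1)$. Hence $iD$ is a negative real number along some sequence $y\to\infty$. Along that sequence, the second term also eventually has negative real part. ∎

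When $\eta\sqrt{1+\omega^2}<1$, the improved density is still decreasing in $|\lambda|$ outside the cutoff.

### 3.3 Extension to arbitrary distributions

Let $s_n^-$ and $s_n^+$ be the lower and upper limits, as $\delta\to0$, of the largest possible saving
$$1-\frac v{L^2}\,\inf_g\ \sup_{X_0}\mathbb EN_\delta .$$
Theorem 3.3 shows that $s_n^->0$ for every $n$.

The function $\ln\sec\theta+\theta\cot2\theta$ has derivative $(\sin2\theta-2\theta)/\sin^22\theta$. It therefore decreases from $1/2$ to $-\infty$ on $(0,\pi/2)$. Let $\theta_*\approx1.095$ be its zero, and put
$$x_*=\tan\theta_*\approx1.94,\qquad I(x)=\tfrac12\ln(1+x^2)+x\arctan(1/x),\qquad \gamma=I(x_*)\approx1.705 .$$

**Theorem 3.4** *As $n\to\infty$, both $s_n^-$ and $s_n^+$ equal $e^{-(\gamma+o(1))n}$.*

The bound for arbitrary distributions rests on the following potential.

**Lemma 3.5** *Fix $x\in(0,x_*)$. There are $C$ and $n_0$ such that the following holds for $n\ge n_0$. Let $P$ be any positive integer, and let $\mu$ be any $P$-periodic measure with mass $P$ per period. Then some continuous $P$-periodic function $\chi$ satisfies*
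$$0<\chi\le5,\qquad T_\mu\chi\le1,\qquad \langle\chi\rangle\ge1-Cn^2|Q(xn)|^2 .$$

*Proof* See Appendix 3.

*Proof of Theorem 3.4* For fixed $x>0$, Stirling's formula gives $|Q(xn)|^2=e^{-(I(x)+o(1))n}$. By Lemma 3.2, the same estimate holds for $|B_0(xn)|^2$.

For large $n$, define $M=B_1/(B_0\overline A)$, so that $R=|B_0|^2\operatorname{Re}M$. Viewing (3) as a Riemann sum gives
$$A(xn)\to\int_1^\infty\frac{ds}{s(s+ix)}=\frac{\ln(1+ix)}{ix}.$$
Together with Lemma 3.2, this shows that, locally uniformly in $x$,
$$M(xn)\to M_\infty(x)=\frac{1+ix}{1-ix}\cdot\frac{-ix}{\ln(1-ix)},\qquad M_\infty(0)=1. \tag{8}$$
For $x=\tan\theta>0$,
$$\operatorname{Re}M_\infty(x)=\frac{\tan\theta\,\sin2\theta\,(\ln\sec\theta+\theta\cot2\theta)}{\theta^2+(\ln\sec\theta)^2}.$$
Thus $\operatorname{Re}M_\infty$ is positive for $|x|<x_*$ and negative for $|x|>x_*$.

*The saving is attained.* Fix $x>x_*$, and take $\omega=xn$ and $\eta=1/2$. For large $n$ we have $R(\omega)\le-c|B_0(\omega)|^2$ with $c=c(x)>0$. Lemma A.1(c) in Appendix 2 gives
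$$\vartheta^3\le Cn^{12}|B_0(\omega)|^3=o(|B_0(\omega)|^2).$$
By (7), $s_n^-\ge e^{-(I(x)+o(1))n}$. Now let $x\downarrow x_*$.

*No distribution saves more.* Fix $x<x_*$, a large $n$ and any $g$. Let $\mu_0$ be the law of $\ln|\lambda|$ under $g$ conditioned on $0<|\lambda|\le2/3$. If this set is null, let $\mu_0$ be any probability measure. Put $P=\lfloor L-\sqrt L\rfloor$, and let $\mu$ be $P$ times the sum of the translates of $\mu_0$ by $P\mathbb Z$. Take $\chi$ from Lemma 3.5, and let $\varphi(t)$ be its integral over $[-L,-L+P]\cap(-\infty,t]$.

If $\|X_j\|\le1/3$, all steps with $|\lambda|\le2/3$ are feasible, and they include all improving steps. The expected decrease of $\varphi$ is therefore at most $vT_{\mu_0}\chi\le v/P$.

If $\|X_j\|>1/3$, the sampled line meets the ball of radius $e^{-\sqrt L}$ with probability $O(e^{-\sqrt L})$. The expected decrease is then $O(Le^{-\sqrt L})$, which is below $v/P$ for small $\delta$, uniformly in $g$.

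A start on the boundary thus has $\mathbb EN_\delta\ge P^2\langle\chi\rangle/v$. Hence $s_n^+\le Cn^2|Q(xn)|^2$. Now let $x\uparrow x_*$. ∎

## 4. Conclusions

On spherical programs, the scale-invariant step-size of [11] does not have the best leading constant in any dimension. In high dimension, however, no fixed distribution saves more than an exponentially small fraction of its iterations. This supports the choice $a=1$ against a much wider class than the power laws. Modulations with frequency near $1.94n$ attain the best exponential order of the saving. We have not determined the optimal distribution, or the exact saving, in any fixed dimension.

## Appendix 1. Proof of Lemma 3.2

Write $(p)_k$ for the rising factorial. For $r<1$, the mean of $\|e_1-r\xi\|^{-2p}$ is ${}_2F_1(p,p+1-m;m;r^2)$. This follows from Pizzetti's expansion $\sum_k r^{2k}\nabla^{2k}/(4^kk!(m)_k)$ of spherical means and the identity $\nabla^2\|x\|^{-2p}=4p(p+1-m)\|x\|^{-2p-2}$. With $X=e^{-2\sigma}$, equation (1) becomes
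$$\hat K(\sigma,\omega)=\frac{X^m}{nv}\,{}_2F_1(m-z,1-z;m+1;X). \tag{A1}$$
Termwise integration gives
$$B_0=\frac{{}_3F_2(m,m-z,1-z;m+1,m+1;1)}{4vm^2},\qquad B_1=\frac{{}_3F_2(1-z,m-z,m-z;m+1,m+1-z;1)}{4vm(m-z)}.$$

We use the transformations of Thomae and Kummer [1, Section 3.3]. With $s=q_1+q_2-p_1-p_2-p_3$, and provided the series converge, they state that ${}_3F_2(p_1,p_2,p_3;q_1,q_2;1)$ equals each of
$$\frac{\Gamma(q_1)\Gamma(q_2)\Gamma(s)}{\Gamma(p_1)\Gamma(s+p_2)\Gamma(s+p_3)}\,{}_3F_2(q_1-p_1,q_2-p_1,s;s+p_2,s+p_3;1),$$
$$\frac{\Gamma(q_1)\Gamma(s)}{\Gamma(q_1-p_1)\Gamma(s+p_1)}\,{}_3F_2(p_1,q_2-p_2,q_2-p_3;s+p_1,q_2;1).$$
Apply the first to $B_0$ and the second to $B_1$. In both cases $s=1+2z$. The duplication formula gives $D=\Gamma(m)\Gamma(1+2z)/(4v\,\Gamma(m+1+z)\Gamma(2+z))$, and so
$$B_0=D\sum_{k\ge0}\tau_k,\qquad \tau_k=\frac{k!\,(1+2z)_k}{(m+1+z)_k(2+z)_k},$$
$$B_1=D\,\frac{m+z}{m-z}\sum_{k\ge0}\frac{k!\,(1-z)_k}{(m+1-z)_k(2+z)_k}.$$

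*Part 1.* In the last series, the term $k=1$ has modulus at most $|m+z|^{-1}$. For $k\ge2$ the modulus is
$$\frac{k!\,|1+z|}{|k+1+z|\,|(m+1-z)_k|}\le\frac1{|m+z|}\cdot\frac{k!}{(k+1)(7/2)_{k-2}}=\frac{O(k^{-3/2})}{|m+z|}.$$
Summing proves the claim.

*Part 2.* We have $|\tau_k|\le\Pi_k:=\prod_{l=1}^k l\,|l+2z|/|l+z|^2$. The square of the $l$th factor is
$$1+\frac{y^2(2l^2-y^2)}{(l^2+y^2)^2}.$$
Thus $\Pi_k$ first decreases and then increases, with limit
$$\Pi_\infty=|\Gamma(1+z)|^2/|\Gamma(1+2z)|=\sqrt{\pi y\coth\pi y}.$$
For $l\ge y$ the squared factor is at least $1+y^2/(4l^2)$. Hence $\Pi_k\le\Pi_\infty e^{-y^2/(20k)}$ for $k\ge y\ge1$. Since $\Pi_1=O(1/y)$ and $\Pi_2=O(1/y^2)$, it follows that
$$\sum_{1\le k\le\lceil y\rceil}|\tau_k|=O(1/y).$$

For $k>\lceil y\rceil$, write
$$D\tau_k=\frac{\Gamma(m)}{4v}\cdot\frac{\Gamma(k+1)\Gamma(k+1+2z)}{\Gamma(k+1+z)^2}\cdot\frac{\Gamma(k+1+z)}{(k+1+z)\,\Gamma(k+1+m+z)} .$$
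The middle factor has modulus $\Pi_k/\Pi_\infty$, so $|D\tau_k|\le C_mk^{-m-1}e^{-y^2/(20k)}$. If $k/y^2\to s>0$, Stirling's formula shows that the middle factor tends to $e^{-1/s}$ and that the last factor is asymptotic to $k^{-m-1}$. Dominated convergence gives
$$y^{2m}\sum_{k>\lceil y\rceil}D\tau_k\to\frac{\Gamma(m)}{4v}\int_0^\infty s^{-m-1}e^{-1/s}ds=b .$$

*Part 3.* By conjugation, assume $y\ge0$. For $m=2$ we have $|D|\asymp y^{-7/2}$ as $y\to\infty$, so the bounds above give $\sum_{k\ge1}|\tau_k|=O(y^{-1/2})$. Each $|\tau_k|$ decreases in $m$, so this holds uniformly for $m\ge2$.

On a bounded range of $y$ we have $|\tau_k|\le Ck^{-3}$ for $m\ge2$ and $k\ge1$. Each of these terms tends to zero uniformly on that range as $m\to\infty$. Combining the two ranges proves the claim. ∎

## Appendix 2. Bounds on the kernel

Put $\varpi(\sigma)=n(1+|\ln(n\sigma)|)(1+n\sigma)^{-3}$. Then $\int_0^\infty\varpi\le C$ and $\int_0^\infty\sigma\varpi\le C/n$.

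**Lemma A.1** *Fix $l\ge0$. For all sufficiently large $n$, with constants independent of $n$:*

(a) $\int|\partial_u^lK(\sigma,u)|\,du\le C_l\,\varpi(\sigma)$;

(b) $\int_0^\infty e^\sigma K(\sigma,u)\,d\sigma\le C_*e^{-|u+\frac12\ln n|}$, *with an absolute constant* $C_*\ge1$;

(c) $|\hat K(\sigma,\omega)|\le C\varpi(\sigma)(1+|\omega|)^4|B_0(\omega)|$.

*Proof* Put $X=e^{-2\sigma}$ and $c=\frac12(e^u+(1-X)e^{-u})$. Then $vK=H(c)$, where $H(c)=\mathbb P(\xi\cdot e_1>c)$. Every $u$-derivative of $c$ has modulus at most $c$. Also $1-c^2\le X$ and $1/v\le2n$.

The density of $\xi\cdot e_1$ is $(1-c^2)_+^{(n-3)/2}$ times a constant that is at most $\sqrt n$, and $H(c)\le(1-c^2)_+^{(n-1)/2}$. Thus, for $p\le l$ and large $n$,
$$c^p|H^{(p)}(c)|\le C_l(1+nc^2)^p(1-c^2)_+^{n/4}.$$
Since $(1-c^2)_+^{n/4}\le e^{-n\sigma/4}e^{-nc^2/8}$, the chain rule gives
$$|\partial_u^lK|\le C_l\,n\,e^{-n\sigma/4}e^{-nc^2/16}. \tag{A2}$$
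We can write $c=\sqrt{1-X}\cosh(u-u_0)$ for some $u_0$. Integrating (A2) in $u$ then gives
$$\int|\partial_u^lK|\,du\le C_l\,n(1+|\ln(n\sigma)|)e^{-n\sigma/4}, \tag{A3}$$
which implies (a).

For (b), put $s=e^u$ and use $c^2\ge s^2/4+(1-X)^2/(4s^2)$ in (A2). Changing variable from $\sigma$ to $X$ bounds the integral by $C\sqrt n\,s\,e^{-ns^2/64}$, which implies (b).

For (c) we use Sonin's method [10, Section 7.31]. Let $\omega\ne0$ and $Y(X)=nv(1-X)^{-z}\hat K$. By (A1) and the connection formula at $X=1$ [1, Section 2.3],
$$Y=2\operatorname{Re}\big[\beta(1-X)^{-z}X^m\,{}_2F_1(m-z,1-z;1-2z;1-X)\big],\qquad \beta=\frac{\Gamma(m+1)\Gamma(2z)}{\Gamma(1+z)\Gamma(m+z)} .$$
The hypergeometric equation becomes
$$X(1-X)^2Y''+\big[(1-m)(1-X)^2-X(1-X)\big]Y'+y^2Y=0 .$$
Consequently $Y^2+X(1-X)^2(Y')^2/y^2$ has derivative $(n-1)(1-X)^2(Y')^2/y^2\ge0$. Its limit at $X=1$ is $4|\beta|^2$. Hence $|Y|\le2|\beta|$, that is,
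$$|\hat K(\sigma,\omega)|\le\frac{2|m+z|\,|1+z|}{|z|}\,|D|.$$
For $|\omega|\ge1$ the right side is at most $3n(1+|\omega|)|D|$. Since $|D|\le2|B_0|$ by Lemma 3.2, this proves (c) when $|\omega|\ge1$ and $n\sigma\le8|\omega|$.

In the remaining cases, use $|\hat K(\sigma,\omega)|\le\hat K(\sigma,0)$ and (A3). The inequality $|\Gamma(m+z)|\le\Gamma(m)$ gives $|Q|\ge e^{-\pi|\omega|/4}$, and hence $e^{-|\omega|}\le C|D|$. In these cases, therefore, $e^{-n\sigma/8}\le C|D|$, and (c) follows. ∎

## Appendix 3. Proof of Lemma 3.5

### A.1 Removing heavy intervals

Fix an absolute constant $\Lambda\ge1$ such that
$$2+2\ln(10eC_*s)\le s/5\qquad\text{for all }s\ge\Lambda. \tag{A4}$$
Write $\mu=\mu'+\mu''$, where $\mu''$ is the restriction of $\mu$ to those intervals $[k,k+1)$, $k\in\mathbb Z$, whose mass exceeds $\Lambda$. Let $\zeta$ be the mass of $\mu''$ per unit length.

In this appendix, $V$, $d$ and $\mu_\omega$ refer to $\mu'$. Thus $d\ge-1$ and $\langle d\rangle=-\zeta$. All $L^p$ norms use the mean over a period. We write $\|F\|_{l,p}=\max_{k\le l}\|F^{(k)}\|_p$ and $\Delta=\|d\|_2^2$. Only a bounded number of derivatives is needed. All constants and $o(1)$ terms are uniform in $P$ and $\mu$, and the constants do not depend on $n$.

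### A.2 Operator estimates

We have $VF(t)=\int_0^\infty E_\sigma(t)F(t-\sigma)\,d\sigma$, where
$$E_\sigma(t)=\int K(\sigma,u-t)\,\mu'(du)-\hat K(\sigma,0).$$
For functions on the line, $\int|F|\,d\mu'\le\Lambda\int(|F|+|F'|)\,du$. Lemma A.1(a) therefore gives $\|E_\sigma\|_{l,\infty}\le C\varpi(\sigma)$.

The function $F_\sigma=(1+\partial)^{-4}E_\sigma$ satisfies the same bounds, because $(1+\partial)^{-1}$ is convolution with a probability density. By Parseval's identity and Lemma A.1(c), it also satisfies $\|F_\sigma\|_2\le C\varpi(\sigma)\Delta^{1/2}$.

We now apply the Gagliardo–Nirenberg inequality [9]
$$\|F^{(k)}\|_3\le C_k\|F\|_2^{2/3}\|F^{(3k)}\|_\infty^{1/3}.$$
Multiplying by increasingly wide cutoffs transfers it from the line to periodic functions, with a constant independent of the period. Applied to $F_\sigma$, it gives
$$\|E_\sigma\|_{l,3}\le C\varpi(\sigma)\Delta^{1/3}.$$
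Integrating in $\sigma$, we obtain
$$\|d\|_{l,\infty}\le C,\qquad \|d\|_{l,3}\le C\Delta^{1/3}. \tag{A5}$$
For $1/q=1/p+1/3\le1$, Hölder's inequality and $\|F(\cdot-\sigma)-F\|_p\le\sigma\|F'\|_p$ yield
$$\|VF\|_{l,q}\le C\Delta^{1/3}\|F\|_{l,p},\qquad \|(V-d)F\|_{l,q}\le\frac Cn\Delta^{1/3}\|F\|_{l+1,p}. \tag{A6}$$
Here $d$ acts by multiplication. Both bounds also hold with $p=q=\infty$ and without the factor $\Delta^{1/3}$.

By (4), the function $(1/A-1)(1+i\omega)^{-3}$ and its derivative are bounded by $C/(n(1+|\omega|))$. By Cauchy–Schwarz and Plancherel, it is the Fourier transform of a function with $L^1(\mathbb R)$ norm at most $C/n$. Using (2) for $T$, we conclude that, for $1\le p\le\infty$,
$$\|(U-1)F\|_{l,p}+\|(T-1)F\|_{l,p}\le\frac Cn\|F\|_{l+3,p}. \tag{A7}$$

### A.3 An approximate potential

For $s\ge-1$, define
$$\rho(s)=\frac1{1+s+s^4/4},\qquad G(s)=\rho(s)\Big(1-\frac{(1-s)s^2}4\Big),\qquad \kappa(s)=s^2(G(s)-1).$$
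Then $0<\rho\le4$, and $G$ is smooth and positive with $G(0)=1$. Moreover $\rho=1-s+s^2+\kappa$. Since $(1+s)\rho(s)\le1$, we have $(1+s)\kappa(s)\le-s^3$.

Set
$$\chi_0=1-Ud+UVUd+\kappa(d).$$
By the supremum-norm estimates, $\chi_0=\rho(d)+O(1/n)$. As $d$ is bounded, $0<\chi_0\le5$ for large $n$. By (5), $T_{\mu'}\chi_0\le1+r$, where
$$r=(VUVUd-d^3)+(T-1)\kappa(d)+(V-d)\kappa(d).$$

The first bracket equals
$$(V-d)UVUd+d(U-1)VUd+d(V-d)Ud+d^2(U-1)d .$$
Since $\kappa$ vanishes to third order at zero, (A5) gives $\|\kappa(d)\|_{l,1}\le C\Delta$ and $\|\kappa(d)\|_{l,3/2}\le C\Delta^{2/3}$. Applying (A5)–(A7) to each term gives
$$\|r\|_{1,1}\le C\Delta/n. \tag{A8}$$

### A.4 The mean of the potential

By (6),
$$\langle\chi_0\rangle=1+\zeta+\langle d^2G(d)\rangle+\sum_\omega(\operatorname{Re}M(\omega)-1)|d_\omega|^2 .$$
We use three properties of $M$, which follow from (8), (4) and Lemma 3.2:

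- $M=1+o(1)$ for $|\omega|\le\sqrt n$;
- $\operatorname{Re}M\ge c_0$ for $|\omega|\le xn$, where $c_0\in(0,1)$ depends only on $x$;
- $|M|\le C(1+|\omega|)$ for all $\omega$.

With $W=\sum_{|\omega|>\sqrt n}|d_\omega|^2$, they imply
$$\sum_\omega(\operatorname{Re}M-1)|d_\omega|^2\ge-o(1)\Delta-(1-c_0)W-C\sum_{|\omega|>xn}(1+|\omega|)|d_\omega|^2 .$$

To bound the last sum, note that $\sum|\mu_\omega|^2/(1+\omega^2)\le C$, because $(1+\partial)^{-1}\mu'$ is a bounded function. Also $(1+|\omega|)^3|B_0|^2\le Cn^2|Q|^2$, and
$$|Q(\omega)|^2=\prod_{k\ge0}\frac{1+y^2/(m+k)^2}{1+y^2/(\frac12+k)^2}$$
decreases in $|\omega|$. The last sum is therefore at most $Cn^2|Q(xn)|^2$.

We have two lower bounds for $\langle d^2G(d)\rangle$. First, it is at least $c_1\Delta$ for some $c_1>0$, since $d$ is bounded. Second, it equals $\|d+F\|_2^2$, where $F=d(\sqrt{G(d)}-1)$. By (A5), $|F'|\le C|d|$. The frequencies of $F$ above $\sqrt n$ thus have $L^2$ norm at most $C\sqrt{\Delta/n}$. Keeping only those frequencies of $d+F$ gives
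$$\langle d^2G(d)\rangle\ge W-C\Delta/\sqrt n .$$
Combining the two bounds with weights $c_0$ and $1-c_0$, we obtain
$$\langle\chi_0\rangle\ge1+\zeta+(c_0c_1-o(1))\Delta-Cn^2|Q(xn)|^2. \tag{A9}$$

### A.5 Correcting the potential

It remains to absorb $r$ and $\mu''$. Define
$$r_1(t)=\int e^{-|t-s|}\big(|r(s)|+|r'(s)|\big)\,ds,\qquad r_2(t)=5C_*\int e^{-|u-t+\frac12\ln n|}\,\mu''(du),$$
and put
$$\Theta=2(r_1+r_2),\qquad \chi=\frac{\chi_0}{1+\Theta}.$$
Then $0<\chi\le5$ and $r_1\ge|r|$. Since $\Theta(t-\sigma)\ge e^{-\sigma}\Theta(t)$,
$$\frac{1+\Theta(t)}{1+\Theta(t-\sigma)}\le\min\{1+\sigma\Theta(t),\,e^\sigma\}.$$
Use the first bound for $\mu'$, together with $\int\sigma\varpi\le C/n$. Use the second for $\mu''$, together with Lemma A.1(b). For large $n$ this gives
$$(1+\Theta)\,T_\mu\chi\le1+r_1+C\Theta/n+r_2\le1+\Theta .$$
Hence $T_\mu\chi\le1$.

Finally, $\chi_0-\chi\le10r_1+5\min\{1,2r_2\}$. By (A8), $\langle r_1\rangle\le C\Delta/n$. A heavy interval of mass $s$ contributes at most $10eC_*s\,e^{-|t-t'|}$ to $2r_2(t)$, for some $t'$. By (A4), the minimum of this function and $1$ has integral at most $s/5$. Summing over the heavy intervals gives $5\langle\min\{1,2r_2\}\rangle\le\zeta$. Thus (A9) yields
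$$\langle\chi\rangle\ge1+(c_0c_1-o(1))\Delta-Cn^2|Q(xn)|^2\ge1-Cn^2|Q(xn)|^2$$
for all large $n$. ∎
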